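# A Short Proof of the Sensitivity Theorem for Product-Flexible Capacity Investment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives an elementary proof of the main theorem of Fine and Freund [1986], which describes how optimal investments in dedicated and flexible capacity respond to capacity costs. The model is theirs: two products, finitely many demand states, linear demand curves, and a flexible technology that costs more than either dedicated technology but less than both together.

The proof compares two optimal portfolios directly, using two monotonicity properties of the marginal values of capacity. It needs no second derivatives, matrices, or parametric programming. It yields every assertion of the theorem, including the strict ones, which assume that all three kinds of capacity are purchased. A separate short argument proves the weak inequalities without that assumption.

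## Introduction

A firm that must build capacity before it learns demand can buy equipment dedicated to one product, or pay a premium for equipment that makes either of two. A change in any one equipment price affects all three purchases. Fine and Freund [1986, Theorem 4] determined the directions and relative sizes of these effects for linear demand, when all three kinds of equipment are bought. For example, if capacity dedicated to product A becomes cheaper, the firm buys more of it, less flexible capacity, and more capacity dedicated to product B. The three changes are weakly decreasing in size, in that order.

Their proof computes the derivatives of the optimal capacities. It uses parametric quadratic programming to show that the capacities are piecewise linear in the costs. It then solves the production problem in six regions, assembles a $3\times3$ matrix from the solutions, shows in nine cases that the determinant is positive, and checks signs in the inverse. The proof given here replaces all of these steps with one comparison lemma and one chain of implications. The main observation is that the premium paid for flexibility can be written in terms of just two capacity quantities, and is monotone in each.

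The model was developed further in Fine and Freund [1990]. Van Mieghem [1998] treats a version with fixed prices and, as I recall, obtains its cost sensitivities by differentiating the optimality conditions. Bish and Wang [2004] treat price setting with correlated demands. I have not had the full texts of these three papers at hand, so the detailed comparison above is with the 1986 paper. The marginal-value conditions in Lemma 2 below are essentially those of Fine and Freund, and are derived again here. Comparing two optima by signs alone is in the spirit of the ripple theory of Granot and Veinott [1985] for network flows. The uniqueness proof borrows from peak-load pricing the idea of charging capacity to peak output (Steiner [1957]). No result of these papers is assumed.

Section 1 states the model and its basic properties. Section 2 proves the theorem. Section 3, which the theorem does not need, treats portfolios in which some capacity is zero. Section 4 contains a numerical illustration and a discussion.

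## 1. Model Formulation and Basic Properties

The firm buys dedicated capacities $K_A,K_B$ and flexible capacity $K_{AB}$ at unit costs $r=(r_A,r_B,r_{AB})$. It then observes a state $i\in\{1,\dots,k\}$ and produces $X_{Ai}$ and $X_{Bi}$. Write $K=(K_A,K_B,K_{AB})$ and

$$U=K_A+K_{AB},\qquad V=K_B+K_{AB},\qquad W=K_A+K_B+K_{AB}.$$

These are the capacities available to A, to B, and in total. With the state probabilities absorbed into the coefficients, the problem is

$$\begin{aligned}
\text{maximize}\quad &\sum_i\big(b_iX_{Ai}-a_iX_{Ai}^2+d_iX_{Bi}-c_iX_{Bi}^2\big)-r\cdot K\\
\text{subject to}\quad &X_{Ai}\le U,\quad X_{Bi}\le V,\quad X_{Ai}+X_{Bi}\le W,\\
&X_{Ai},X_{Bi}\ge0\quad(i=1,\dots,k),\qquad K\ge0 .
\end{aligned}$$

Throughout, we make Fine and Freund's assumptions A1–A5. They say that $a_i,b_i,c_i,d_i>0$ and that $r$ is *admissible*:

$$0<r_A<r_{AB},\qquad 0<r_B<r_{AB},\qquad r_{AB}<r_A+r_B .$$

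The notation $K>0$ means that all three capacities are positive.

**Lemma 1 (Existence, Uniqueness, and Continuity).** *For each admissible $r$ there is a unique optimal portfolio $K(r)$, and it is continuous in $r$.*

PROOF: Revenue is bounded above and doing nothing earns zero. Hence the plans with nonnegative profit form a nonempty compact set, bounded uniformly for costs near $r$, and an optimum exists. The optimal outputs are unique by strict concavity. Next,

$$r\cdot K=(r_{AB}-r_B)\,U+(r_{AB}-r_A)\,V+(r_A+r_B-r_{AB})\,W,$$

and all three coefficients are positive. So the unique cheapest way to accommodate the outputs is

$$U=\max_i X_{Ai},\qquad V=\max_i X_{Bi},\qquad W=\max_i\,(X_{Ai}+X_{Bi}).$$

These values satisfy $U,V\le W\le U+V$, so they do come from a nonnegative portfolio, namely $K=(W-V,\;W-U,\;U+V-W)$. Finally, as costs tend to $r$, the optimal plans stay bounded and each limit point is optimal for $r$. Uniqueness then gives continuity. ∎

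Since capacity may be left idle, the marginal values of capacity assigned to A and to B in state $i$ are

$$\varphi_i(x)=(b_i-2a_ix)^+,\qquad \psi_i(y)=(d_i-2c_iy)^+,$$

where $t^+=\max(t,0)$. These functions are continuous, nonnegative, nonincreasing, and strictly decreasing where positive.

**Lemma 2 (Marginal Values).** *Suppose $K=K(r)>0$. There are assignments $x_i\in[K_A,U]$ and $y_i\in[K_B,V]$, with $x_i+y_i=W$, whose marginal values $\alpha_i=\varphi_i(x_i)$ and $\beta_i=\psi_i(y_i)$ satisfy*

$$\alpha_i>\beta_i\ \Rightarrow\ (x_i,y_i)=(U,K_B),\qquad \beta_i>\alpha_i\ \Rightarrow\ (x_i,y_i)=(K_A,V), \tag{1}$$

$$r_A=\sum_i\alpha_i,\qquad r_B=\sum_i\beta_i,\qquad r_{AB}=\sum_i\max(\alpha_i,\beta_i). \tag{2}$$

In economic terms, flexible capacity goes to the product that values it more, and each kind of capacity earns its cost at the margin.

PROOF: Nonnegative outputs are feasible in state $i$ exactly when, for some share $s_i\in[0,1]$,

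$$X_{Ai}\le x_i:=K_A+s_iK_{AB},\qquad X_{Bi}\le y_i:=K_B+(1-s_i)K_{AB}.$$

(Given feasible outputs, take $x_i=\max(X_{Ai},K_A)$. The converse is immediate.) The best revenue under these bounds is $\int_0^{x_i}\varphi_i+\int_0^{y_i}\psi_i$. Thus $K(r)$, with suitable shares, maximizes the differentiable function

$$\sum_i\Big(\int_0^{x_i}\varphi_i+\int_0^{y_i}\psi_i\Big)-r\cdot K$$

over $K\ge0$ and $s\in[0,1]^k$. The derivative in $s_i$ is $K_{AB}(\alpha_i-\beta_i)$, which gives (1). It follows that $s_i\alpha_i+(1-s_i)\beta_i=\max(\alpha_i,\beta_i)$. The three derivatives in $K$ vanish, which gives (2). ∎

## 2. Response of the Optimal Capacities to Costs

Let $r$ and $r'$ be admissible. Primes denote quantities at the optimum for $r'$, and $\Delta$ denotes a primed quantity minus the unprimed one.

**Theorem 1 (Directions and Magnitudes; Fine and Freund [1986, Theorem 4]).** *Let $r$ and $r'$ be admissible and differ in exactly one cost. Suppose $K(r)>0$ and $K(r')>0$.*

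(i) *If $r_A$ falls, then* $\ \Delta K_A\ge-\Delta K_{AB}\ge\Delta K_B>0$.

(ii) *If $r_B$ falls, then* $\ \Delta K_B\ge-\Delta K_{AB}\ge\Delta K_A>0$.

(iii) *If $r_{AB}$ rises, then* $\ -\Delta K_{AB}\ge\Delta K_A>0\ $ *and* $\ -\Delta K_{AB}\ge\Delta K_B>0$.

Cost changes in the opposite direction are covered by interchanging $r$ and $r'$. By Lemma 1, if $K>0$ at one cost vector, then $K>0$ at all nearby ones. The theorem therefore gives monotonicity around every $r$ with $K(r)>0$, as in the original statement. The nine strict signs are assertions (1)–(3) of that statement. The weak inequalities in (iii), (i), and (ii) are its assertions (4), (5), and (6), respectively.

The proof rests on the following lemma, which reasons backward from changes in capacities to changes in costs.

**Lemma 3 (Comparison of Two Optima).** *Let $r$ and $r'$ be admissible, with $K(r)>0$ and $K(r')>0$.*

(a) *If $\Delta U\ge0$ and $\Delta K_B\le0$, then $\Delta(r_{AB}-r_B)\le0$, strictly if $\Delta U>0$.*

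(b) *If $\Delta V\ge0$ and $\Delta K_A\le0$, then $\Delta(r_{AB}-r_A)\le0$, strictly if $\Delta V>0$.*

(c) *If $\Delta V>0$, $\Delta K_B\ge0$, and $\Delta W\ge0$, then $\Delta r_B<0$.*

Interchanging $r$ and $r'$ shows that each part also holds with all its inequalities reversed. Part (a) says that the option to switch a unit from B to A is worth no more when A has more capacity within reach and B has less of its own. Part (c) says that B-capacity is worth less when it is more plentiful.

PROOF: (a) Since $x_i\le U$ and $y_i\ge K_B$, we have $\alpha_i-\beta_i\ge\varphi_i(U)-\psi_i(K_B)$. By (1), equality holds whenever the left side is positive. The two sides therefore have the same positive part, and (2) gives

$$r_{AB}-r_B=\sum_i\big(\varphi_i(U)-\psi_i(K_B)\big)^+. \tag{3}$$

Under the hypotheses of (a), no term increases. Some term is positive at $r'$, because $r'_{AB}>r'_B$. In that term $\varphi_i(U')>0$, so the term has strictly decreased if $U'>U$.

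(b) Interchange A and B in (a).

(c) We show that $\beta_i'\le\beta_i$ in every state. This is clear if $y_i'\ge y_i$. Otherwise

$$K_B\le K_B'\le y_i'<y_i\le V<V'\qquad\text{and}\qquad x_i'=W'-y_i'>W-y_i=x_i .$$

Since $y_i'<V'$ and $y_i>K_B$, condition (1) gives $\beta_i'\le\alpha_i'$ and $\alpha_i\le\beta_i$. Hence $\beta_i'\le\alpha_i'\le\alpha_i\le\beta_i$.

Because $r'_{AB}>r'_A$, some state has $\beta_i'>\alpha_i'\ge0$ by (2). In that state $y_i'=V'>y_i$, so $\beta_i'<\beta_i$. Summing over the states gives $r_B'<r_B$. ∎

PROOF of Theorem 1: By symmetry it suffices to prove (i) and (iii). In both cases,

$$\Delta r_B=0,\qquad \Delta(r_{AB}-r_B)\ge0,\qquad \Delta(r_{AB}-r_A)>0. \tag{4}$$

We use the identities $W=U+K_B=V+K_A$.

Suppose $\Delta K_B\le0$. Then (a) and (4) force $\Delta U\le0$, so $\Delta W\le0$. Next, (c) reversed and $\Delta r_B=0$ force $\Delta V\ge0$, so $\Delta K_A=\Delta W-\Delta V\le0$. Now (b) gives $\Delta(r_{AB}-r_A)\le0$, contrary to (4). Therefore

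$$\Delta K_B>0 .$$

In case (i), $\Delta(r_{AB}-r_B)=0$, so (a) reversed forces $\Delta U\ge0$. In case (iii), symmetry gives $\Delta K_A>0$. In either case, $\Delta V>0$ would imply $\Delta W=\Delta U+\Delta K_B=\Delta V+\Delta K_A>0$, and (c) would then give $\Delta r_B<0$. Therefore

$$\Delta V\le0 .$$

In case (iii), symmetry also gives $\Delta U\le0$. Substituting $\Delta U=\Delta K_A+\Delta K_{AB}$ and $\Delta V=\Delta K_B+\Delta K_{AB}$ yields (i) and (iii). ∎

## 3. Portfolios in Which Some Capacity Is Zero

Fine and Freund state, as their Corollary 4 and without a written proof, that the weak inequalities survive when some capacity is zero. This follows from Section 2 by a perturbation.

**Corollary 1.** *Let $r$ and $r'$ be admissible and differ in exactly one cost. Then (i)–(iii) hold with "$>0$" replaced by "$\ge0$". They hold as written if $K(r)>0$ or $K(r')>0$.*

PROOF: Add $2\varepsilon(\sqrt{K_A}+\sqrt{K_B})$ to the profit. For $\varepsilon>0$, strict concavity determines the optimal outputs, $K_A$, and $K_B$. The optimal profit then determines $K_{AB}$. The compactness argument of Lemma 1 shows that the optimum exists and is continuous in $(r,\varepsilon)$ for $\varepsilon\ge0$. It therefore suffices to prove the weak inequalities for a fixed $\varepsilon>0$. In that case $K_A,K_B>0$, because the square root has infinite slope at zero.

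Let one cost range over its admissible interval. Each weak inequality says that a certain linear function of $K$ is monotone on this interval. Split the interval into two sets.

*The set where $K_{AB}>0$.* The proof of Lemma 2 gives (1) and (2), with $r_A$ and $r_B$ replaced by

$$\rho_A=r_A-\varepsilon/\sqrt{K_A},\qquad \rho_B=r_B-\varepsilon/\sqrt{K_B}.$$

Both are less than $r_{AB}$, so the proof of Lemma 3 applies with these replacements. Moreover, $\Delta K_B\le0$ implies $\Delta r_B\ge\Delta\rho_B$, and $\Delta K_B\ge0$ implies $\Delta r_B\le\Delta\rho_B$. The same holds for A. Hence Lemma 3 also holds for the true costs. The proof of Theorem 1 uses nothing else, so the inequalities hold between any two points of this set.

*The set where $K_{AB}=0$.* Here $K_A$ solves $\sum_i\varphi_i(K_A)+\varepsilon/\sqrt{K_A}=r_A$. Thus it depends on $r_A$ alone and decreases in $r_A$. The same holds for B. The weak inequalities therefore hold between any two points of this set as well.

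A continuous function $h$ that is nondecreasing on each of two sets covering an interval is nondecreasing on the interval. Otherwise, the intermediate value theorem gives $t_1<t_2<t_3$ with $h(t_1)>h(t_2)>h(t_3)$, and two of these points lie in the same set. This proves the weak inequalities.

Finally, return to $\varepsilon=0$ and suppose $K>0$ at one end of the segment from $r$ to $r'$. Apply Theorem 1 to a short piece at that end, apply the weak inequalities to the rest, and add. ∎

## 4. Example and Discussion

Identity (3) can be checked on Fine and Freund's four-state engine plant example, where $r=(2.6,\,2.2,\,3.8)$ and $K=(3,4,3)$. There $U=6$, the values $\varphi_i(6)$ are $0.6,\ 1.2,\ 0,\ 0$, and the values $\psi_i(4)$ are $0.2,\ 0,\ 4,\ 1.6$. The right side of (3) is $0.4+1.2=1.6$, which equals $r_{AB}-r_B$.

The identity also explains the least obvious part of the theorem. A change in $r_A$ leaves the left side of (3) fixed, so it cannot move $U$ and $K_B$ in opposite directions. If the firm expands the capacity available to A, it must also add capacity dedicated to B.

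The argument does not produce the numerical values of the derivatives of $K(r)$, which Fine and Freund's matrix calculation does. On the other hand, it makes little use of linear demand. Lemmas 2 and 3 use only the four properties of $\varphi_i$ and $\psi_i$ listed before Lemma 2. Conclusions (i)–(iii) therefore also hold for positive optimal portfolios when each product's revenue in each state is any strictly concave, continuously differentiable function of its own output.
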